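# WHERE THE JACOBIAN IS A TRANSPOSE: A SIMPLER PROOF THAT THE RESPONSE IDENTIFIES THE CURVATURE OF A REGULARIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem states that the covariance of a variational solver under small random perturbations of its data determines its Jacobian, and with it the curvature of its regularizer on the range of that Jacobian. The known proof uses the implicit function theorem twice, and it handles rank deficiency through projectors, ranges and null spaces. In this paper, we prove the full theorem, including the closed forms and the converse, without these steps. We observe that the closed forms survive every invertible linear change of image coordinates. In suitable coordinates, the forward operator is diagonal and the Jacobian is its transpose, and the closed forms become the scalar identities $d^2=\sqrt{d^4}$ and $d=d^3/d^2$, with $0/0$ read as $0$. The only tools are a Taylor expansion and one singular value decomposition.

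## 1 INTRODUCTION

A variational solver reconstructs an image by balancing a least-squares data fit against a regularizer. When the regularizer is known, a classical calculation gives the covariance of the reconstruction under small noise (Fessler, 1996). Anonymous (2026, Theorem 1) reverse this calculation. They call the covariance the *response* of the solver and show that, together with the operator and the noise level, it determines the Jacobian and the curvature of the regularization term on the range of the Jacobian. The same theorem appears in Eliasof et al. (2027).

The difficulty is that a covariance gives only the product $JJ^\top$, while the Jacobian $J$ is rectangular and may be rank deficient. The known proof first recovers an auxiliary symmetric matrix as a square root. It then cancels this possibly singular matrix from a product, and justifies the cancellation by comparing subspaces. This leads us to ask:

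*Is there a point of view from which the recovery formulas can simply be read off?*

**Our approach.** We measure images in the inner product given by the Hessian of the objective. In this inner product, the Jacobian is the adjoint of the forward operator, so a single singular value decomposition diagonalizes both. An observer cannot compute these coordinates, because they depend on the unknown regularizer. This does not matter, because *the recovery formulas are the same in all image coordinates, so it suffices to check them in one system*.

**Main contributions.**

- We prove the theorem at full strength by reducing it to two scalar identities, as stated in Section 4 and proved in Section A.1. We list the steps that this removes in Section 5.
- We show that, when the closed forms are not needed, identification follows from expanding one square, as shown in Section A.2.

## 2 RELATED WORK

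**Sensitivity of variational solvers.** The formula for the Jacobian is classical (Fessler, 1996). Our derivation is the usual differentiability step in proofs of the inverse function theorem (Rudin, 1976, Theorem 9.24). We need only this step, because the existence and continuity of the solver are hypotheses. The theorem, and the two substitutions that pass from the Jacobian to the curvature and to the converse, are taken from Anonymous (2026).

**Weighted singular value decompositions.** Diagonalizing a matrix relative to a positive definite inner product is a standard device (Van Loan, 1976; Li, 2023), and it underlies the filter factors of Tikhonov regularization (Hansen, 1998). These works use the decomposition to compute with a known regularizer. We use its existence to verify a formula in which the regularizer does not appear.

**Gaussian optimal transport.** In the notation of Section 3, the response satisfies $GCG=\sigma_p^2A^\top A$. This is the Riccati equation of optimal transport between Gaussian measures, whose positive definite solution is unique when the covariances are invertible (Olkin & Pukelsheim, 1982; Knott & Smith, 1984; Bhatia et al., 2019). Yun & Zemel (2025) treat singular covariances. The trace maximization in Section A.2 is an idea from this literature, although none of our proofs relies on its results.

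## 3 THE RESPONSE OF A VARIATIONAL SOLVER

We first fix the setting, and then work out the diagonal case, to which every other case reduces.

### 3.1 The Hessian Governs Small Perturbations

**Notations.** Let $A\in\mathbb R^{m\times n}$ have any rank, let $\lambda>0$, and let $R:\mathbb R^n\to\mathbb R$. A *variational solver* assigns to each measurement $b$ near $b_0$ a minimizer $\hat x(b)$, local or global, of

$$\tfrac12\|Ax-b\|^2+\lambda R(x). \tag{1}$$

We write $\hat x_0=\hat x(b_0)$, $H=\nabla^2R(\hat x_0)$ and $G=A^\top A+\lambda H$, and we keep the hypotheses of the original theorem.

**Assumption A1** (Local regularity)**.** *We have $G\succ0$, the function $R$ is $C^2$ in a neighborhood of $\hat x_0$, and $\hat x(b)\to\hat x_0$ as $b\to b_0$.*

We say that a solver *follows the minimizers through* $\hat x_0$ if it takes the value $\hat x_0$ at $b_0$ and is continuous there.

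**The response.** Under Assumption A1, the solver has a Jacobian $J\in\mathbb R^{n\times m}$ at $b_0$, as we verify in Section A.1. For a noise level $\sigma_p>0$, we set

$$C=\sigma_p^2JJ^\top,\qquad S=AJ,\qquad \mathcal T=\operatorname{Range}(J). \tag{2}$$

The *response* $C$ is the first-order covariance of $\hat x(b_0+\xi)$ for $\xi\sim\mathcal N(0,\sigma_p^2I_m)$. We write $P_{\mathcal T}$ for the orthogonal projector onto $\mathcal T$.

**Matrix functions.** For a scalar $t$, let $t^+=1/t$ if $t\neq0$, and let $0^+=0$. For $X\succeq0$, the square root $X^{1/2}$ and its pseudoinverse $X^{+1/2}$ are obtained by applying $t\mapsto\sqrt t$ and $t\mapsto(\sqrt t)^+$ to the eigenvalues, in any orthonormal eigenbasis. Both operations therefore act entrywise on diagonal matrices and commute with orthogonal conjugation.

### 3.2 A Diagonal Jacobian Is Recovered Entry by Entry

We call a rectangular matrix diagonal if its $(i,j)$ entry vanishes whenever $i\ne j$.

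**Example 1** (The diagonal case)**.** Let $A$ be diagonal with entries $d_i$, where $d_i=0$ for $i>\min(m,n)$, and let $J=A^\top$. By Equation (2), the matrices $J$, $S$, $CA^\top$ and $ACA^\top$ are diagonal, with entries $d_i$, $d_i^2$, $\sigma_p^2d_i^3$ and $\sigma_p^2d_i^4$. Every real $d$ satisfies

$$d^2=\sqrt{d^4},\qquad d=d^3\big(\sqrt{d^4}\big)^+. \tag{3}$$

Hence $S=\sigma_p^{-1}(ACA^\top)^{1/2}$ and $J=\sigma_p^{-1}CA^\top(ACA^\top)^{+1/2}$.

## 4 THE DIAGONAL CASE IS THE GENERAL CASE

Example 1 looks special, because it assumes $J=A^\top$, whereas in general $J=G^{-1}A^\top$. However, a linear change of image coordinates turns any positive definite $G$ into the identity, and orthogonal changes of image and measurement coordinates then make $A$ diagonal. This is how we obtain Theorem 1.

**Theorem 1** (Identification of the curvature on $\mathcal T$; Anonymous, 2026)**.** *Let Assumption A1 hold.*

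*(i) We have*

$$S=\sigma_p^{-1}(ACA^\top)^{1/2},\qquad J=\sigma_p^{-1}CA^\top(ACA^\top)^{+1/2}. \tag{4}$$

*(ii) We have $\lambda HJ=A^\top(I_m-S)$ and $\mathcal T=\operatorname{Range}(C)$. Given $A$ and $\sigma_p$, the response therefore determines $\lambda HP_{\mathcal T}$.*

*(iii) Conversely, let $\Delta\in\mathbb R^{n\times n}$ be symmetric, with $\Delta P_{\mathcal T}=0$ and $G+\lambda\Delta\succ0$. If $\frac12(x-\hat x_0)^\top\Delta(x-\hat x_0)$ is added to $R$, then $\hat x_0$ is a strict local minimizer of the new objective at $b_0$, and every solver that follows its minimizers through $\hat x_0$ has Jacobian $J$ and response $C$.*

In other words, the response determines the curvature on $\mathcal T$ and no other part of it. We give the complete proof in Section A.1.

## 5 THE REDUCTION REMOVES THE SUBSPACE ARGUMENT

Table 1 compares our proof with that of Anonymous (2026, Sections 4 and A.1). Eliasof et al. (2027, Section 4) outline the same route as the latter, and we know of no other proof.

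Table 1: **One reduction replaces the separate arguments for $S$ and $J$.**

| Step | Original proof | This paper |
|---|---|---|
| Jacobians of the given and the modified solver | Implicit function theorem, twice | Taylor expansion |
| Formula for $S$ | $S$ is symmetric, so $ACA^\top=\sigma_p^2S^2$; $S\succeq0$ selects the root | $d^2=\sqrt{d^4}$ |
| Formula for $J$ | $CA^\top=\sigma_p^2JS$; multiply by $S^+$ | $d=d^3/d^2$ |
| Rank deficiency | $SS^+$ projects onto $\operatorname{Range}(S)$; this equals $\operatorname{Range}(A)$; its complement is $\operatorname{Null}(A^\top)$; $J$ vanishes there | $d=0$ |
| Curvature, and invariance under $\Delta$ | Substitution in $GJ=A^\top$ | The same |

**What is gained.** The original proof is already short, so the gain lies in what the reader must know and check, more than in length. Our proof constructs no branch of solutions, and it obtains both closed forms at once, without identifying any range or null space. Its cost is one singular value decomposition and a check that the formulas survive a change of coordinates.

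**Less smoothness suffices.** Our proof uses the smoothness of $R$ only through a Taylor expansion at $\hat x_0$. It therefore applies unchanged when $R$ is differentiable near $\hat x_0$ and twice differentiable at that single point. Under the $C^2$ hypothesis, the implicit function theorem also shows that the solver is $C^1$ near $b_0$, which Theorem 1 neither claims nor needs.

## 6 CONCLUSION

We asked whether the formulas that recover a Jacobian from its response can be read off directly. They can, in coordinates where the Hessian of the objective is the identity and the forward operator is diagonal. There the Jacobian is the transpose of the operator, and recovery is arithmetic on singular values.

## A PROOFS AND SUPPORTING RESULTS

Besides Taylor's formula, we use the singular value decomposition: every real $m\times n$ matrix equals $UDW^\top$, where $U\in\mathbb R^{m\times m}$ and $W\in\mathbb R^{n\times n}$ are orthogonal and $D\in\mathbb R^{m\times n}$ is diagonal (Horn & Johnson, 2012).

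### A.1 Proof of Theorem 1

**The Jacobian.** Let $\Phi(z)$ be the objective of Equation (1) at $b=b_0$ and $x=\hat x_0+z$. Because $\nabla\Phi(0)=0$,

$$\Phi(z)=\Phi(0)+\tfrac12z^\top Gz+o(\|z\|^2),\qquad \nabla\Phi(z)=Gz+o(\|z\|). \tag{5}$$

At $b_0+\xi$, the objective is $\Phi(z)-\xi^\top Az$ up to a constant. The deviation $z=\hat x(b_0+\xi)-\hat x_0$ thus satisfies $\nabla\Phi(z)=A^\top\xi$. It tends to $0$ with $\xi$, so $z=G^{-1}A^\top\xi+o(\|z\|)$. For small $\xi$, this gives $\|z\|\le2\|G^{-1}A^\top\xi\|$, so the remainder is $o(\|\xi\|)$ and $J=G^{-1}A^\top$.

**The closed forms.** Write $AG^{-1/2}=UDW^\top$ and put $V=G^{-1/2}W$. Then

$$A=UDV^{-1},\qquad J=G^{-1/2}(AG^{-1/2})^\top=VD^\top U^\top.$$

Let $S_0=DD^\top$ and $C_0=\sigma_p^2D^\top D$ be the matrices of Example 1 for the operator $D$. Then $C=VC_0V^\top$, and

$$S=US_0U^\top,\qquad CA^\top=V(C_0D^\top)U^\top,\qquad ACA^\top=U(DC_0D^\top)U^\top.$$

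The two identities of Equation (4) are therefore those of Example 1, multiplied on the left by $U$ and by $V$, respectively, and on the right by $U^\top$. This proves (i).

**The curvature.** Expanding $GJ=A^\top$ gives $\lambda HJ=A^\top(I_m-S)$. By Equations (2) and (4), each of $C$ and $J$ is the other times a matrix on the right, so their ranges agree. By (i), the response determines $J$ and $S$, and hence the values of $\lambda H$ on the columns of $J$, which span $\mathcal T$. This proves (ii).

**The converse.** The modification adds $\frac\lambda2z^\top\Delta z$ to $\Phi$, so Equation (5) holds for the new objective with $G'=G+\lambda\Delta\succ0$ in place of $G$. Its first expansion makes $\hat x_0$ a strict local minimizer, and the first paragraph gives the Jacobian $G'^{-1}A^\top$ for every solver that follows the minimizers through $\hat x_0$. Since $\Delta J=\Delta P_{\mathcal T}J=0$, we have $G'J=A^\top$. The new Jacobian is thus $J$, and the new response is $C$. This proves (iii). □

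**The solver in (iii) exists.** The theorem does not assert this, but we record that the converse is never vacuous. By Equation (5), the new objective satisfies $\Phi'(z)\ge\Phi'(0)+c\|z\|^2$ on a small closed ball around $0$, for some $c>0$. Let $z(\xi)$ minimize $\Phi'(z)-\xi^\top Az$ over this ball. Comparison with $z=0$ gives $\|z(\xi)\|\le\|A^\top\xi\|/c$. For small $\xi$, the point $z(\xi)$ is therefore interior, and $b_0+\xi\mapsto\hat x_0+z(\xi)$ follows the minimizers through $\hat x_0$.

### A.2 Identification alone follows from expanding a square

The proof of Theorem 1 is complete. We now show in Proposition 2 that, if one asks only whether the response determines the Jacobian, no matrix factorization is needed.

**Proposition 2** (The Jacobian maximizes a trace; cf. Olkin & Pukelsheim, 1982; Knott & Smith, 1984)**.** *Under Assumption A1, $J$ is the unique maximizer of $\operatorname{tr}(AK)$ among the matrices $K\in\mathbb R^{n\times m}$ with $\sigma_p^2KK^\top=C$.*

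*Proof.* We have $J^\top G=A$. Since $KK^\top=JJ^\top$, we also have $\operatorname{tr}(K^\top GK)=\operatorname{tr}(J^\top GJ)=\operatorname{tr}(AJ)$. Hence

$$\operatorname{tr}\big[(J-K)^\top G(J-K)\big]=2\operatorname{tr}(AJ)-2\operatorname{tr}(AK).$$

Because $G\succ0$, the left side is positive unless $K=J$. □

This maximization problem involves only $A$, $C$ and $\sigma_p$. These data therefore determine $J$, and through $\lambda HJ=A^\top(I_m-AJ)$, they determine the curvature on $\mathcal T$.
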